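# Convergence rates inherited by the sandwich algorithm in the two-block setup

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-block Data Augmentation (DA) algorithm is a three-variable Gibbs sampler. The sandwich algorithm of Pal, Khare and Hobert adds an inexpensive group move to each of its iterations. Neither Markov chain is reversible in general, and the available operator norm comparison is uninformative when the DA chain has no spectral gap. We determine the rate of convergence that the sandwich chain is guaranteed to have, given a rate for the DA chain.

Suppose the strong mixing coefficients of the DA chain are $O(e^{-\omega(n)})$, with $\omega$ concave and unbounded. We show that those of the sandwich chain are $O(e^{-\omega^*(cn)})$ for an explicit transform $\omega^*$ of $\omega$. For every $\omega$, this is best possible up to constants. For Harris ergodic chains, the same rates hold in total variation from almost every starting point. Logarithmic, polynomial, stretched exponential and geometric rates are inherited up to a constant change of time scale. Irregular rates need not be: the number of iterations guaranteeing accuracy of order $\epsilon$ can grow by a factor of order $\log\log(1/\epsilon)$, and by no more. The upper bound also covers reordering, blocking and random scans of any cycle of reversible positive semi-definite kernels. As an application, we find the exact polynomial order of the flat-prior robit DA chain with more than two degrees of freedom, for sufficiently overlapping data in general position.

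**Keywords and phrases:** Data Augmentation algorithm, sandwich algorithm, two-block DA algorithm, subgeometric ergodicity, weak Poincaré inequality

## 1 Introduction

Let $f_X$ be an intractable density for $X=(U,V)$. Suppose a latent variable $Y$ can be introduced so that the three full conditionals of $f_{U,V,Y}$ are easy to sample. The two-block DA algorithm updates $Y$, $U$ and $V$ in turn. When a group $G$ acts on the range of $Y$, Pal, Khare and Hobert (2015) propose the following "sandwich" transition from $x=(u,v)$.

- Draw $y$ from $f_{Y|X}(\cdot\mid x)$.
- Draw $g\in G$ from the density proportional to $f_{V,Y}(v,gy)\chi(g)$ with respect to left Haar measure, where $\chi$ is the multiplier of the action.
- Draw $u'$ from $f_{U|V,Y}(\cdot\mid v,gy)$.
- Draw $v'$ from $f_{V|U,Y}(\cdot\mid u',gy)$.

Omitting the group move gives back the DA algorithm. If $V$ is constant, we are in the single-block setup, and the transition above is the Haar PX-DA algorithm of Liu and Wu (1999). In that case both chains are reversible, and the extra step cannot increase the operator norm (Hobert and Marchev (2008)).

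Much less is known in the two-block setup. Pal, Khare and Hobert order the norms of lifted versions of the two operators, and note in their Remark 3 that this is not a direct comparison of the original chains. Some loss of speed must be allowed. A transitive group move amounts to blocking, and blocking can slow down a trivariate normal Gibbs sampler (Liu, Wong and Kong (1994)). Recent work shows that a spectral gap is shared by all scans of a Gibbs sampler (Chlebicka, Łatuszyński and Miasojedow (2025)), and passes to blocked and collapsed versions (Mak and Hobert (2026)). Kwon, Jones and Qin (2026) treat more general component-wise chains. However, a non-reversible chain can be geometrically ergodic without a spectral gap (Kontoyiannis and Meyn (2012)), and many DA chains are not geometrically ergodic at all. As we show in Section 5, this happens in robit regression, the leading application of the two-block sandwich algorithm.

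*If the DA chain is known to converge at a given rate, how fast must the sandwich chain converge?*

Weak Poincaré inequalities are the natural tool for such a question. See Liggett (1991), Röckner and Wang (2001), Andrieu, Lee, Power and Wang (2022a,b) and, for two-component samplers, Gao, Roberts and Wang (2026). Such an inequality implies a rate, and is easy to transfer between chains. The obstacle is the converse, from a rate to an inequality. Its standard proofs use the spectral theorem, which is unavailable for the two-block DA operator.

In this paper, we prove the converse for cycles of reversible positive semi-definite kernels, and use it to answer the question for all log-convex bounds $e^{-\omega(n)}$. In Section 2, we describe the chains and define the transform $\omega\mapsto\omega^*$. In Section 3, we show that the sandwich chain has rate $\omega^*$ whenever the DA chain has rate $\omega$ (Theorem 1 and Corollary 1). This bound is non-asymptotic, and its constants do not depend on the target density or the group. In Section 4, we construct for each $\omega$ an example in which $\omega^*$ is attained (Theorem 2). This gives a necessary and sufficient condition for a rate to be inherited (Corollary 3). In Section 5, we consider Bayesian robit regression and Bayesian quantile regression.

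## 2 Describing the Markov chains and their rates

### 2.1 Sweeps and their variants

Let $\pi$ be a probability measure on a standard Borel space $\mathcal Z$. Norms, inner products and variances refer to $L^2(\pi)$. By a *step* we mean a $\pi$-reversible Markov kernel $P$ whose operator is positive semi-definite. Every Gibbs update is a step. The Dirichlet form of $P$ is

$$\mathcal E_P(\phi)=\langle\phi,(I-P)\phi\rangle=\frac12\iint(\phi(z)-\phi(z'))^2\,\pi(dz)P(z,dz').$$

Fix steps $P_1,\ldots,P_k$, and put

$$\bar Q=P_1\cdots P_k,\qquad \mathcal E=\mathcal E_{P_1}+\cdots+\mathcal E_{P_k}.$$

We call $\bar Q$ a *sweep*. For $0<\kappa\le1$, a $\pi$-invariant kernel $K$ is a *$\kappa$-variant* of this sweep if

$$\|\phi\|^2-\|K\phi\|^2\ge\kappa\,\mathcal E(\phi)\qquad\text{for all }\phi\in L^2(\pi),\tag{1}$$

and the same holds for the adjoint $K^*$. The next lemma shows that reordering, blocking, inserting extra steps and scanning at random all produce variants. Its proof is a standard telescoping argument (see Badea, Grivaux and Müller (2011)).

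**Lemma 1.** *(a) Let $K=P'_1\cdots P'_l$ be a product of steps. Suppose that for each $i$ there is a $j$ with $P'_j\le P_i$ as operators. Then $K$ is a $1/(kl)$-variant.*

*(b) A random scan $K=\sum_i w_iP_i$ with positive weights is a $(\min_i w_i)$-variant.*

*Proof.* (a) Put $\phi_l=\phi$, $\phi_{j-1}=P'_j\phi_j$ and $\Delta_j=\|\phi_j\|^2-\|\phi_{j-1}\|^2$. Every step satisfies $(I-P)^2\le I-P\le I-P^2$. Hence $\|\phi_j-\phi_{j-1}\|^2\le\mathcal E_{P'_j}(\phi_j)\le\Delta_j$, and

$$\mathcal E_{P'_j}(\phi)^{1/2}\le\mathcal E_{P'_j}(\phi_j)^{1/2}+\|\phi-\phi_j\|\le\sum_{i=j}^l\Delta_i^{1/2}\le\big\{l(\|\phi\|^2-\|K\phi\|^2)\big\}^{1/2}.$$

Each $\mathcal E_{P_i}$ is at most one of the $\mathcal E_{P'_j}$, so (1) follows. The adjoint is the reversed product, and the same argument applies to it.

(b) Here $K$ is itself a step, so $I-K^2\ge I-K$. ∎

For the two-block setup, let $\pi$ have density $f_{U,V,Y}$. Let $P_{U,V}$, $P_{V,Y}$ and $P_{U,Y}$ be the conditional expectations given the indicated variables. Let $R$ be any step for $f_{V,Y}$. Applying $R$ to $(v,y)$ and then redrawing $u$ gives the step $RP_{V,Y}$, and $RP_{V,Y}\le P_{V,Y}$. Define

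$$\bar Q=P_{U,V}P_{V,Y}P_{U,Y},\qquad \bar Q_R=P_{U,V}(RP_{V,Y})P_{U,Y}.$$

By Lemma 1, $\bar Q_R$ is a $1/9$-variant of $\bar Q$. The $X$-components of these chains are the DA chain $Q$ and the sandwich chain $Q_R$.

For fixed $v$, the group move of Section 1 is the Haar PX-DA move for $f_{Y|V}(\cdot\mid v)$. Whenever it is well defined, that move is reversible and idempotent (Hobert and Marchev (2008)). It is therefore an admissible $R$, and we write $Q_1$ for the resulting chain.

### 2.2 Rates of convergence

For a $\pi$-invariant kernel $K$, the strong mixing coefficients are

$$\alpha_K(n)=\sup_{0\le\phi,\psi\le1}\big|\langle\psi,K^n\phi\rangle-\pi(\psi)\pi(\phi)\big|.$$

They are non-increasing in $n$, and they measure convergence from warm starts. Indeed, if $\mu\le B\pi$, then $\|\mu K^n-\pi\|_{TV}\le B\alpha_K(n)$. Since $\bar Q\phi$ is a function of $x$ alone,

$$\alpha_Q(n)\le\alpha_{\bar Q}(n)\le\alpha_Q(n-1),\tag{2}$$

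and likewise for $Q_R$.

A *rate* is a concave function $\omega$ on $[0,\infty)$ with $0\le\omega(t)\le t$ and $\omega(t)\to\infty$. It is increasing and 1-Lipschitz. We say that $K$ *has rate* $\omega$ if

$$\alpha_K(n)\le Me^{-\omega(cn)}\quad\text{for some }M,c>0\text{ and all }n.$$

Because of the constant $c$, the requirement $\omega(t)\le t$ is only a normalization. For $s\ge0$, define

$$\Gamma(s)=\sup_{t>0}\frac{\omega(t)-s}{t},\qquad\Theta(s)=\int_0^s\frac{dx}{\Gamma(x)},\qquad\omega^*=\Theta^{-1}.\tag{3}$$

The function $\Gamma$ is non-increasing with values in $(0,1]$, so $\omega^*$ is again a rate. Informally, $\Gamma(s)$ is the slowest escape from a set of mass $e^{-s}$ that the bound $e^{-\omega}$ permits. Then $\Theta(s)$ is the time needed to pass through all the levels in succession at these speeds.

We call $\omega$ *stable* if $\omega^*(Ct)\ge\omega(t)-C$ for some $C$ and all $t$. In that case a chain with rate $\omega^*$ also has rate $\omega$.

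**Lemma 2.** *(a) For $0<x\le\omega(t)$, we have $\Theta(\omega(t)-x)\le t\log(\omega(t)/x)$.*

*(b) If the right derivative satisfies $\omega'(t)\le A\omega'(2t)$ for some $A$ and all large $t$, then $\omega$ is stable.*

*(c) Let $t_i=2^{i(i+1)/2}$. Let $\omega$ interpolate linearly between the origin and the points $(t_i,2^i)$, $i\ge0$. Then*

$$\Theta(\omega(t_i)-x)\ge t_i\log\frac{\omega(t_i)}{2x}\qquad\text{for }1\le x\le 2^{i-1}.$$

*In particular, this rate is not stable.*

*Proof.* For (a), integrate $1/\Gamma(s)\le t/(\omega(t)-s)$. For (b), note that for large $t$,

$$\Gamma(\omega(t))\ge\frac{\omega(2t)-\omega(t)}{2t}\ge\frac{\omega'(t)}{2A}.$$

Hence $\Theta(\omega(t))\le2At+C$, and $\omega^*(2At)\ge\omega(t)-C$.

In (c), the slopes are non-increasing and at most one, so $\omega$ is a rate. The supremum in (3) can be taken over the points $t_j$. Let $2^{i-1}\le s\le2^i-1$. The points with $j<i$ contribute at most $0$. Those with $j>i$ contribute at most $2^j/t_j\le1/t_i$. Hence $\Gamma(s)=(2^i-s)/t_i$, and the bound follows by integration. ∎

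By part (b), the following rates are stable.

- Logarithmic rates, $\omega(t)=a\log\log(e+t/a)$ with $a>0$.
- Polynomial rates of order $a>0$, $\omega(t)=a\log(1+t/a)$.
- Stretched exponential and geometric rates, $\omega(t)=(1+t)^b-1$ with $0<b\le1$.

## 3 Comparison of DA and sandwich Markov chains

**Theorem 1.** *Let $\bar Q$ be a sweep of $k$ steps, and let $K$ be a $\kappa$-variant of it. Suppose $\alpha_{\bar Q}(n)\le Me^{-\omega(n)}$ for all $n$, where $\omega$ is a rate and $M\ge1$. Then for all $n$,*

$$\alpha_K(n)\le2^{13}Me^{-\omega^*(n/T)},\qquad T=\frac{2^{13}(k+2)(10+\log_2M)}{\kappa}.$$

We have not optimized the numerical constants. Combining the theorem with (2) gives the comparison we are after.

**Corollary 1.** *There are absolute constants $C,c>0$ with the following property. If a two-block DA chain satisfies $\alpha_Q(n)\le Me^{-\omega(n)}$ for all $n$, with $\omega$ a rate and $M\ge1$, then for every step $R$ and all $n$,*

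$$\alpha_{Q_R}(n)\le CM\exp\left\{-\omega^*\!\left(\frac{cn}{1+\log M}\right)\right\}.$$

The transform of $\omega(c\,\cdot)$ is $\omega^*(c\,\cdot)$. Hence $Q_R$ has rate $\omega^*$ whenever $Q$ has rate $\omega$.

### 3.1 A drift inequality for sweeps

Let $P$ be reversible and let $W$ be a positive function. Integrating the bound $2|\psi(z)\psi(z')|\le\psi(z)^2W(z')/W(z)+\psi(z')^2W(z)/W(z')$ gives the Schur test

$$|\langle\psi,P\psi\rangle|\le\int\psi^2\,\frac{PW}{W}\,d\pi.\tag{4}$$

This is the usual route from drift conditions to Poincaré inequalities for reversible processes (Bakry, Barthe, Cattiaux and Guillin (2008), Andrieu et al. (2022b)). We need a substitute that holds for a whole sweep.

**Lemma 3.** *Let $W$ be positive, bounded and bounded away from zero. Then for all $\phi\in L^2(\pi)$,*

$$\int\phi^2\min\left\{\log\frac{W}{\bar QW},\,2\right\}d\pi\le2(k+2)\,\mathcal E(\phi).$$

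*Proof.* First consider one step $P$. Put $\rho=W/PW$ and $\psi=\rho P\phi$. Since $P$ is positive semi-definite, the Cauchy–Schwarz inequality and (4) give

$$\Big(\int\rho(P\phi)^2d\pi\Big)^2=\langle\psi,P\phi\rangle^2\le\langle\psi,P\psi\rangle\langle\phi,P\phi\rangle\le\Big(\int\rho(P\phi)^2d\pi\Big)\langle\phi,P\phi\rangle.$$

Thus $\int\rho(P\phi)^2d\pi\le\langle\phi,P\phi\rangle$. Let $\eta=\min\{\sqrt\rho,k+1\}$ and $\delta=\phi-P\phi$. Expanding $\phi^2=(P\phi+\delta)^2$, we get

$$\begin{aligned}\phi^2(\eta-1)&\le(P\phi)^2\big\{(\eta-1)+\tfrac12(\eta-1)^2\big\}+2\delta^2+k\delta^2\\&\le\tfrac12(P\phi)^2(\rho-1)+(k+2)\delta^2.\end{aligned}$$

Therefore

$$\int\phi^2(\eta-1)\,d\pi\le\tfrac12\langle\phi,(P-P^2)\phi\rangle+(k+2)\langle\phi,(I-P)^2\phi\rangle\le(k+2)\mathcal E_P(\phi).\tag{5}$$

Now put $W_k=W$ and $W_{i-1}=P_iW_i$, so that $W_0=\bar QW$. Let $\eta_i=\min\{(W_i/W_{i-1})^{1/2},k+1\}$. At a point where some $\eta_i$ equals $k+1$, we have $\sum_i(\eta_i-1)\ge1$. At every other point,

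$$\sum_i(\eta_i-1)\ge\sum_i\log\eta_i=\frac12\log\frac W{\bar QW}.$$

Summing (5) over the $k$ steps completes the proof. ∎

We now show that a sweep cannot quickly leave a set which supports a function of small energy.

**Lemma 4.** *Let $0\le\phi\le1$ vanish outside a set $D$. Let $a_D(N)$ be the probability that the stationary $\bar Q$-chain is in $D$ at all times $0,\ldots,N$. Then for $0<\gamma\le1$,*

$$\gamma\big\{\|\phi\|^2-2e^{\gamma N}a_D(N)\big\}\le2(k+2)\,\mathcal E(\phi).$$

*Proof.* Let $\tau\ge0$ be the first time the chain is outside $D$, and put $W(z)=E_z[e^{\gamma\min(\tau,N)}]\ge1$. For $z\in D$, the Markov property gives

$$\bar QW(z)=e^{-\gamma}\big\{W(z)+(e^\gamma-1)e^{\gamma N}\Pr\nolimits_z(\tau>N)\big\}.$$

Hence $\log(W/\bar QW)\ge\gamma\{1-2e^{\gamma N}\Pr_z(\tau>N)\}$ on $D$. The right side is less than 2, so the result follows from Lemma 3. ∎

### 3.2 From a rate to a weak Poincaré inequality, and back

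Consider the following inequality, with constants $c>0$ and $B\ge1$:

$$\mathcal E(\phi)\ge c\,u\,\Gamma\!\left(\log\frac Bu\right)\quad\text{whenever }0\le\phi\le1\text{ and }u=\operatorname{Var}(\phi)>0.\tag{6}$$

**Lemma 5.** *Under the hypothesis on $\bar Q$ in Theorem 1, inequality (6) holds with $B=2^{12}M$ and $1/c=2^{12}(k+2)(10+\log_2M)$.*

*Proof.* We first reduce to functions that resemble indicators, by the dyadic truncation familiar from capacity inequalities (see Barthe, Cattiaux and Roberto (2005)). Subtract a median from $\phi$, and let $\psi$ be whichever of the positive and negative parts has the larger norm. Then

$$\|\psi\|^2\ge u/2,\qquad\pi(\psi>0)\le1/2,\qquad\mathcal E(\psi)\le\mathcal E(\phi).$$

For $j\ge1$, put $A_j=\pi(\psi>2^{-j})$ and $\psi_j=\min\{(2^{j+1}\psi-1)_+,1\}$. Between any two points, the increments of the functions $2^{-j-1}\psi_j$ have a common sign, and their sum is at most the increment of $\psi$ in absolute value. Thus

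$$\sum_j4^{-j-1}\mathcal E(\psi_j)\le\mathcal E(\phi).\tag{7}$$

Also, $\Sigma:=\sum_j4^{-j}A_j\ge\|\psi\|^2/4\ge u/8$. Call $j$ *good* if $A_{j+1}\le16A_j$ and $A_j\ge u/16$. Indices violating the first condition contribute at most $\Sigma/4$ to $\Sigma$. Those violating the second contribute at most $u/48\le\Sigma/6$. Hence

$$\sum_{j\text{ good}}4^{-j-1}A_j\ge u/64.\tag{8}$$

Fix a good $j$. The function $\psi_j$ vanishes outside a set $D$ of mass $p=A_{j+1}\in[u/16,1/2]$, and $\|\psi_j\|^2\ge A_j\ge p/16$. Let $q_i$ be the probability that the stationary chain is in $D$ at times $0,n,\ldots,in$. By the Markov property, $q_i\le pq_{i-1}+\alpha_{\bar Q}(n)$. It follows that

$$a_D(8n)\le p^9+2\alpha_{\bar Q}(n)\le p^2/128+2\alpha_{\bar Q}(n).\tag{9}$$

Put $\sigma=\log(1/p)$, $b=\log(256M)$ and $s=\log(2^{12}M/u)$, so that $s\ge\sigma+b$. Take any $t$ with $\omega(t)>s$, and define $t'\le t$ by $\omega(t')=\min\{\omega(t),2\sigma+b\}$. Then $t'>1$. Choose

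$$n=\lceil t'\rceil\le2t',\qquad\gamma=\frac{\omega(t')-\sigma-b}{8n}\in(0,1].$$

With these choices, $e^{8\gamma n}\le1/p$ and $e^{8\gamma n}\alpha_{\bar Q}(n)\le p/256$. By (9), $2e^{8\gamma n}a_D(8n)\le p/32\le A_j/2$. Lemma 4 now gives

$$\mathcal E(\psi_j)\ge\frac{\gamma A_j}{4(k+2)}.\tag{10}$$

If $t'=t$, then $\gamma\ge(\omega(t)-s)/(16t)$. Otherwise, by concavity and $\sigma\ge\log2$,

$$\gamma\ge\frac{\sigma}{2\sigma+b}\cdot\frac{\omega(t')}{16t'}\ge\frac1{10+\log_2M}\cdot\frac{\omega(t)}{16t}.$$

Taking the supremum over $t$ in (10), and using (7) and (8), proves the lemma. ∎

The opposite direction is the standard iteration for weak Poincaré inequalities.

**Lemma 6.** *If (6) holds and $K$ is a $\kappa$-variant, then $\alpha_K(n)\le B\exp\{-\omega^*(c\kappa\lfloor n/2\rfloor)\}$.*

*Proof.* Let $0\le\phi\le1$, $u_j=\operatorname{Var}(K^j\phi)$ and $s_j=\log(B/u_j)$. As long as $u_j>0$, (1) and (6) give $u_{j+1}\le u_j\{1-c\kappa\Gamma(s_j)\}$. Hence $s_{j+1}\ge s_j+c\kappa\Gamma(s_j)$. Since $\Gamma$ is non-increasing, $\Theta(s_{j+1})\ge\Theta(s_j)+c\kappa$. Therefore $u_j\le Be^{-\omega^*(c\kappa j)}$, and the same holds for $K^*$. Apply the Cauchy–Schwarz inequality to the covariance of $(K^*)^j\psi$ and $K^{n-j}\phi$, with $j=\lfloor n/2\rfloor$. ∎

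*Proof of Theorem 1.* Combine Lemmas 5 and 6. Here $c\kappa\lfloor n/2\rfloor\ge(n-1)/T$, the function $\omega^*$ is 1-Lipschitz, and $e^{1/T}\le2$. ∎

**Corollary 2.** *Let $P_1,\ldots,P_k$ be steps, and let $\omega$ be a stable rate. The following are equivalent.*

*(a) Some deterministic scan, or some random scan with positive weights, has rate $\omega$.*

*(b) Inequality (6) holds for some $c$ and $B$.*

*(c) Every variant, and in particular every such scan, has rate $\omega$.*

*Proof.* A random scan is a sweep with one step, and its Dirichlet form is at most $\mathcal E$. So (a) implies (b) by Lemma 5, applied to a time-changed rate. Lemma 6 shows that (b) implies (c), and Lemma 1 shows that (c) implies (a). ∎

For the polynomial rate of order $a$, we have $e^{-1-s/a}\le\Gamma(s)\le e^{-s/a}$. To see this, write $\omega(t)-s=a\log y$, take $y=e$ for the lower bound, and use $\log y\le y-1$ for the upper bound. Thus a sweep has polynomial order $a$ if and only if, for some $c>0$,

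$$\mathcal E(\phi)\ge c\operatorname{Var}(\phi)^{1+1/a}\qquad\text{for all }0\le\phi\le1.\tag{11}$$

### 3.3 Fixed starting points

For Harris ergodic chains, our notion of rate agrees with the usual one. Results of this kind go back to Nummelin and Tuominen (1983). We prove the version we need.

**Lemma 7.** *A Harris ergodic kernel $K$ has rate $\omega$ if and only if there is a $c>0$ such that $\|K^n(z,\cdot)-\pi\|_{TV}=O(e^{-\omega(cn)})$ for $\pi$-almost every $z$.*

*Proof.* We assume either property and derive both. Every set of positive mass contains a set $F$ of positive mass such that $K^l(z,\cdot)\ge\delta\pi(\cdot\cap F)$ for all $z\in F$, for some $l$ and $\delta>0$ (Meyn and Tweedie (1993, Theorem 5.2.1)). Put $\nu=\pi(\cdot\mid F)$. Under either assumption, we can choose $F$ and $c\le1$ so that

$$d(n):=\|\nu K^n-\pi\|_{TV}\le Cr(n),\qquad r(t):=e^{-\omega(ct)}.$$

All the distances involved are non-increasing in $n$, so we may replace $K$ by $K^l$. Let $h=\delta\pi(F)1_F$, and let $L=K-h\otimes\nu$, a non-negative kernel. Then

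$$K^n=L^n+\sum_{j=1}^n(L^{j-1}h)\otimes\nu K^{n-j},\qquad\|K^{2n}(z,\cdot)-\pi\|_{TV}\le L^n1(z)+d(n).\tag{12}$$

Put $a(n)=\pi L^n1$ and $p_j=\pi L^{j-1}h=a(j-1)-a(j)$. Expanding $\pi h=\pi K^{n-1}h$ by (12) gives $a(n-1)\,\pi h\le p_n+\sum_{j<n}p_jd(n-1-j)$. With $\mu_m=r(m-1)-r(m)$, it follows that

$$a(n)\le C_1\sum_{j=1}^np_jr(n-j)\le C_1r(\lfloor n/2\rfloor)+C_1\sum_{1\le m\le n/2}\mu_m\{a(n-m)-a(n)\}.\tag{13}$$

Let $0<\theta\le1/2$. Suppose $n$ maximizes $a(j)/r(\theta j)$ over $0\le j\le n$. For $m\le n/2$, concavity of $\omega$ gives

$$a(n-m)\le a(n)\frac{r(\theta m)}{r(2\theta m)},\qquad\frac{r(\theta m)}{r(2\theta m)}\le r(m)^{-1/2}.$$

The series $\sum_m\mu_mr(m)^{-1/2}$ converges, because $r(m-1)\le e\,r(m)$. By dominated convergence, we can fix $\theta$, independently of $n$, so that the last term in (13) is at most $a(n)/2$. Hence $a(n)\le C_2r(\theta n)$ for every such $n$, and therefore for all $n$. Integrating (12) with respect to $\pi$ shows that $K$ has rate $\omega$.

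Finally, $\pi L=\pi-(\pi h)\nu$ and $a(n)\to0$. Hence $\pi=(\pi h)\sum_{j\ge0}\nu L^j$, and $(\pi h)\,\nu L^n1=a(n)-a(n+1)$. Since $\nu L^n1$ is non-increasing, $\nu L^{2n}1\le a(n)/(n\,\pi h)$. The function

$$\sum_{i\ge0}\frac{L^{2^{i+1}}1(z)}{r(\theta2^i)}$$

is therefore integrable with respect to each $\nu L^j$, and so is finite $\pi$-almost everywhere. At such points $L^n1(z)=O(r(\theta n/4))$, and (12) gives the pointwise bound. ∎

**Remark 1.** For Harris ergodic chains, Lemma 7 turns Corollary 2 into a statement about convergence from almost every starting point. In particular, all scans have the same polynomial orders. The special case $\omega(t)=t$ is the statement asked for in Open Problem 1.3 of the arXiv version of Chlebicka et al. (2025). Unlike the constants in Theorem 1, those in Lemma 7 depend on the chain.

## 4 Constructing the worst-case sandwich chain

We now show that $\omega^*$ cannot be improved for any $\omega$. The example has constant $V$. So the loss occurs even where the operator norms are known to be ordered.

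**Theorem 2.** *For every rate $\omega$, there is a density $f_{U,V,Y}$ on a countable space, and an action of the two-element group on the range of $Y$, such that $Q$ and $Q_1$ are irreducible and aperiodic, and for all $n\ge1$,*

$$\alpha_Q(n)\le9e^{-\omega(n/512)},\qquad\alpha_{Q_1}(n)\ge\tfrac1{22}e^{-\omega^*(4288n)}.$$

The DA chain will consist of paths attached to a heavy state $0$. The group move diverts the chain from the exit of one path to the middle of a much longer one. Slowing a walk by changing its exit route is an idea used by Ding and Peres (2013) and Hermon (2018) for mixing times of finite graphs. The integral in (3) and the iterated logarithm in Remark 2 also have counterparts for uniform mixing times (Goel, Montenegro and Tetali (2006), Kozma (2007)).

### 4.1 The density and the group action

Let $U$ take values in $\{0,1,2,\ldots\}$, with $f_U(j)=e^{-j}/4$ for $j\ge1$. Then $f_U(0)>3/4$. The non-empty sets among

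$$I_i=\{j\ge1:2^{-i-1}<\Gamma(j)\le2^{-i}\},\qquad i\ge0,$$

are consecutive intervals, which we call *stages*. Let $a_i$ be the first site of $I_i$ and $\ell_i$ its length. If there is a last stage, it is infinite. For $j\in I_i$, put

$$q_j=2^{-i},\qquad w_j=f_U(j)q_j/8.$$

The *parent* of $I_i$, if there is one, is the nearest earlier stage of length at least $32\ell_i$. The *midpoint* of a parent with first site $a$ and length $\ell$ is $a+\lfloor\ell/2\rfloor$. The variable $Y$ takes three kinds of values.

- For each $j\ge1$ there is a value $y_j$, with $f_{U,Y}(j,y_j)=f_{U,Y}(j^-,y_j)=w_j$. Here $j^-=0$ if $j$ is the first site of its stage, and $j^-=j-1$ otherwise.
- For each stage $I_i$ having a parent, of length $\ell$ and midpoint $m$, there is a value $y'_i$, with $f_{U,Y}(m,y'_i)=e^{\ell/4}w_{a_i}$.
- For each $j\ge0$ there is a value $o_j$, with $f_{U,Y}(j,o_j)$ equal to the remaining mass of $j$.

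All other pairs have mass zero. Summing over the children of a parent with length $\ell$ and midpoint $m$ gives

$$\sum_iw_{a_i}\le2e^{-\ell/2}w_m.\tag{14}$$

Hence the first two kinds of values use mass at most $3w_j$ at any site $j\ge1$. They use less than $1/8$ at $0$. So all the remaining masses are positive.

The non-identity element of the group exchanges $y_{a_i}$ with $y'_i$ whenever the latter is defined, and fixes all other values. Both chains are irreducible and aperiodic. Let $\tau$ denote the hitting time of $0$.

### 4.2 Proof of Theorem 2

*The DA chain.* From $j\ge1$, the chain moves to $j^-$ with probability $q_j/16$. If $j+1$ is in the same stage, it moves there with probability $q_j/(16e)$. Otherwise it stays put. Apply the Schur test (4), with $W(j)=e^{j/2}$, to the chain killed on leaving $I_i$. Its norm is at most

$$1-2^{-i}(1-e^{-1/2})^2/16\le1-2^{-i}/128.$$

With $t=n/256$, the stationary chain therefore satisfies

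$$\Pr(\tau>n)\le\sum_if_U(I_i)\exp(-2^{1-i}t).$$

By (3), $\exp(-a_i-2^{-i}t)\le e^{-\omega(t)}$. Also, the sites $j\ge a_i$ have total mass at most $e^{-a_i}$. So the stages with $2^{-i}t\ge1$ contribute at most $e^{-\omega(t)}\sum_{l\ge0}e^{-2^l}\le e^{-\omega(t)}$. The remaining stages have total mass at most $e^{1-\omega(t)}$. Thus $\Pr(\tau>n)\le4e^{-\omega(n/256)}$.

Since $V$ is constant, $Q$ is reversible and positive semi-definite, and so $Q^n(0,0)\ge f_U(0)$ for all $n$. Consequently,

$$Q^n(0,j)=\frac{f_U(j)}{f_U(0)}Q^n(j,0)\ge f_U(j)\Pr\nolimits_j(\tau\le n).$$

This gives $\|Q^n(0,\cdot)-f_U\|_{TV}\le\Pr(\tau>n)$. By the strong Markov property, $\alpha_Q(2n)\le2\Pr(\tau>n)$, and the first bound follows.

*The sandwich chain.* Inside a stage, the moves to neighbouring sites are unchanged. There are two new features.

First, suppose $I_i$ has a parent of length $\ell$ and midpoint $m$. After $y_{a_i}$ or $y'_i$ is drawn, the next state is $a_i$, $0$ or $m$, with probabilities in the ratio $1:1:e^{\ell/4}$. The probability of leaving the stage from $a_i$ is still at least $q_{a_i}/16$. Such an exit misses $m$ with probability at most $e^{-\ell/4}$.

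Second, the chain can leave a parent from its midpoint. By (14), each departure from the midpoint is of this kind with probability at most $8e^{-\ell/2}$. Apart from these moves, the successive distinct positions in the stage form a walk that goes down with probability at least $e/(e+1)$. Its expected number of visits to the midpoint is at most $(e+1)/(e-1)<3$. So a sojourn in the stage ends in this way with probability at most $24e^{-\ell/2}$.

Start the chain at $j\ge1$. Let $F_j$ consist of the sites up to $j$ in its own stage, and the sites up to the midpoint in each ancestor of that stage. Every parent has length at least 32, and successive ancestors have lengths at least $32,32^2,\ldots$. Hence the chain visits all of $F_j$ before $0$, except with probability at most

$$24e^{-16}+25\sum_{l\ge1}e^{-32^l/4}<1/8.$$

Put $H(j)=\sum_{x\in F_j}1/q_x$. The probability of leaving a site $x$ in one iteration is at most $q_x$. So the first stay at $x$ lasts at most $1/(16q_x)$ iterations with probability at most $1/16$. By Markov's inequality, the sites where this happens account for half or more of $H(j)$ with probability at most $1/8$. Therefore $\Pr_j(\tau\le H(j)/32)\le1/4$. Since $f_U(0)>3/4$,

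$$\alpha_{Q_1}(n)\ge f_U(j)/2=e^{-j}/8\qquad\text{for }n\le H(j)/32.\tag{15}$$

It remains to compare $H$ with $\Theta$. Suppose $j$ is the last site of its stage. Let $I_i$ be that stage or one of its ancestors. Consider the stages strictly between $I_i$ and its parent, or all earlier stages if it has no parent. They have lengths below $32\ell_i$, so they contribute at most $32\ell_i2^i$ to $\sum_x1/q_x$. Since $F_j$ contains at least half of $I_i$, we get $\sum_{x\le j}1/q_x\le66H(j)$.

For general $j$, apply this to the last site $j^\circ$ of the preceding stage, with $H(j^\circ)=0$ if there is none. Since $q_x<2\Gamma(x)$,

$$\tfrac12\Theta(j)\le\sum_{x=1}^j\frac1{q_x}\le H(j)+66H(j^\circ).$$

So some $j'\le j$ has $H(j')\ge\Theta(j)/134$. Take $j=\lfloor\omega^*(4288n)\rfloor+1$. Then $H(j')\ge32n$, and (15) gives the second bound. ∎

**Corollary 3.** *For a rate $\omega$, the following are equivalent.*

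*(a) Whenever a two-block DA chain has rate $\omega$, so does its sandwich chain $Q_1$.*

*(b) The rate $\omega$ is stable.*

*The equivalence also holds within the class of Harris ergodic chains, with convergence measured in total variation from almost every starting point.*

*Proof.* Corollary 1 shows that (b) implies (a). If (a) holds, Theorem 2 gives $\omega^*(4288n)\ge\omega(cn)-C$ for all $n$. Both rates are Lipschitz, so $\omega$ is stable. The last statement follows from Lemma 7. ∎

**Remark 2.** Put $\epsilon=e^{-\omega(t)}$, so that the bound for the DA chain reaches order $\epsilon$ after $t$ iterations. By Corollary 1 and Lemma 2(a), the sandwich chain reaches order $\epsilon$ after $O(t\log\log(1/\epsilon))$ iterations as $\epsilon\to0$. For fixed $\delta\in(0,1)$, it reaches order $\epsilon^{1-\delta}$ after $O(t)$ iterations. By Theorem 2 and Lemma 2(c), the iterated logarithm cannot be replaced by a factor of smaller order.

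## 5 Applications

We return to the two models of Pal, Khare and Hobert (2015). Their DA and sandwich chains have positive transition densities and are Harris ergodic. By Lemma 7, the rates below hold for these chains from almost every starting point.

### 5.1 Bayesian robit regression

Consider $N$ binary responses with covariate vectors $s_i\in\mathbb R^p$. The link $H_\nu$ is the $t$ distribution function with $\nu$ degrees of freedom, and $\beta$ has a flat prior. Change the sign of $s_i$ whenever the response is $0$. The posterior density is then $f(\beta)\propto\prod_iH_\nu(s_i^T\beta)$.

The algorithm of Albert and Chib (1993) has $U=\beta$, $V=\lambda$ and $Y=z$. Write $e_i=z_i-s_i^T\beta$ and $x_i=-s_i^T\beta$. Given $\beta$, the pairs $(\lambda_i,e_i)$ are independent. Each has the law given by $\lambda_i\sim Gamma(\nu/2,\nu/2)$ and $e_i\mid\lambda_i\sim\mathcal N(0,1/\lambda_i)$, conditioned on $e_i>x_i$. In particular, $\lambda_i(\nu+e_i^2)$ is $\chi^2_{\nu+1}$ given $e_i$. The update of $\beta$ is

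$$\beta'=\beta+(S^TDS)^{-1}S^TD^{1/2}(D^{1/2}e+\zeta),\qquad\zeta\sim\mathcal N_N(0,I),\tag{16}$$

where $S$ is the covariate matrix and $D=\operatorname{diag}(\lambda)$. Define

$$d=\min_{\beta\ne0}\#\{i:s_i^T\beta<0\},$$

the smallest number of observations misclassified by a linear rule.

**Theorem 3.** *Suppose that $\nu>2$, that any $p$ of the vectors $s_i$ are linearly independent, and that $d\ge p$. Put $a=(\nu d-p)/2$. Then the DA chain has polynomial order $b>0$ if and only if $b\le a$. The same holds for every scan of the three conditionals. Every sandwich chain $Q_R$ has polynomial order at least $a$.*

*Proof.* By Corollary 2 and (2), it suffices to show that (11) holds with exponent $1+1/a$, and with no smaller exponent. Constants may depend on the data and on $\nu$.

*Tails.* The function $H_\nu(x)$ is comparable to $(1+x_-)^{-\nu}$. By compactness, there is a $c>0$ such that every unit vector $\theta$ has $s_i^T\theta\le-c$ for at least $d$ indices. Hence

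$$f(t\beta)\le Ct^{-\nu d}f(\beta)\qquad\text{for }|\beta|\ge1,\ t\ge1.\tag{17}$$

At a direction attaining $d$, the vectors $s_i$ with $s_i^T\theta=0$ are linearly independent. A small perturbation makes all these inner products positive. So $f(\beta)\ge c|\beta|^{-\nu d}$ for $|\beta|\ge1$ in an open cone. Thus the posterior mass of $\{|\beta|>L\}$ is comparable to $L^{-2a}$ for $L\ge1$.

*Size of a move.* Since $d\ge p$, every $\beta$ has a set $J$ of $p$ indices with $x_i\le0$. Then $\|(S^TDS)^{-1}\|\le C\sum_{i\in J}1/\lambda_i$. For $i\in J$ the conditioning event has probability at least $1/2$, so $E[1/\lambda_i+e_i^2\mid\beta]\le C$. For all $i$, $E[\lambda_ie_i^2\mid\beta]\le\nu+1$. By (16) and independence,

$$E[|\beta'-\beta|^2\mid\beta]\le C.\tag{18}$$

Next, consider the event that $\lambda_i\in[1,2]$ and $e_i\in(0,1]$ for $i\in J$, and $\lambda_i(\nu+e_i^2)\le1$ for $i\notin J$. Its probability is bounded below uniformly in $\beta$. On this event the normal increment in (16) has bounded mean, and covariance between $cI$ and $CI$. So the density of $\beta'$ given $\beta$ is uniformly bounded below on $|\beta'-\beta|\le1$.

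*Necessity.* Let $\phi=\min\{(|\beta|/L-1)_+,1\}$. For large $L$, its variance is comparable to $L^{-2a}$. By (18) and exchangeability of $(\beta,\beta')$,

$$\mathcal E(\phi)=\tfrac12E(\phi(\beta)-\phi(\beta'))^2\le CL^{-2-2a}.$$

Hence (11) with exponent $1+1/b$ forces $b\le a$.

*Removing the latent variables.* Fix $x_i=x$, and consider the reversible positive semi-definite chain $e\to\lambda\to e'$ for one observation. The truncated normal law satisfies $E[(e'-x_+)^2\mid\lambda]\le1/\lambda$. Also, $E[1/\lambda\mid e]=(\nu+e^2)/(\nu-1)$. Since $\nu>2$, the function $W(e)=(e-x_+)^2/(1+x_+^2)$ satisfies

$$E[W(e')\mid e]\le\rho W(e)+C,$$

with $\rho<1$ and $C$ free of $x$. On any sublevel set of $W$, the quantity $\nu+e^2$ is comparable to $1+x_+^2$, uniformly in $x$. The gamma laws of $\lambda$ there have a common component, with mass bounded below uniformly in $x$.

These drift and minorization conditions give a total variation bound $C\varrho^n(1+W(e))$, where $\varrho<1$ depends only on their constants (Rosenthal (1995, Theorem 12)). Applying the spectral theorem to bounded functions shows that the chain has norm at most $\varrho$ on mean-zero functions. So the maximal correlation of $\lambda_i$ and $e_i$ is at most $\sqrt\varrho$.

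The maximal correlation of two vectors formed from independent pairs is the largest of the individual ones (Witsenhausen (1975)). Given $\beta$, the sum of the two latent-variable projections is therefore at most $1+\sqrt\varrho$ on mean-zero functions. For $0\le\phi\le1$ and $\phi_0=E[\phi\mid\beta]$, we conclude that

$$\|\phi-\phi_0\|^2\le C\mathcal E(\phi),\qquad\text{and hence}\qquad\mathcal E(\phi_0)\le C\mathcal E(\phi).$$

*Sufficiency.* Let $\psi$ be the convolution of $\phi_0$ with a smooth density supported in the unit ball. The Cauchy–Schwarz inequality and the lower bound on the density of $\beta'$ give

$$\int\{(\psi-\phi_0)^2+|\nabla\psi|^2\}f\,d\beta\le C\iint_{|\beta'-\beta|\le1}(\phi_0(\beta')-\phi_0(\beta))^2f(\beta)\,d\beta'd\beta\le C\mathcal E(\phi).$$

Let $c_0$ be the Lebesgue average of $\psi$ over $\{|\beta|\le2\}$. For a unit vector $\theta$ and $1\le r_0\le2\le r\le L$,

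$$(\psi(r\theta)-c_0)^2\le2(\psi(r_0\theta)-c_0)^2+2L\int_1^r|\nabla\psi(t\theta)|^2dt.$$

Multiply by $r^{p-1}f(r\theta)$, which by (17) is at most $Ct^{p-1}f(t\theta)$ for $1\le t\le r$. Integrate over $r_0$, $r$ and $\theta$, and use the ordinary Poincaré inequality on $\{|\beta|\le2\}$. This yields $\int_{|\beta|\le L}(\psi-c_0)^2f\,d\beta\le CL^2\mathcal E(\phi)$. Altogether,

$$\operatorname{Var}(\phi)\le CL^2\mathcal E(\phi)+CL^{-2a}\qquad\text{for all }L\ge2.$$

Taking $L$ to be a large multiple of $\operatorname{Var}(\phi)^{-1/(2a)}$ gives (11). ∎

Under the conditions of Theorem 3, the lifted DA operator has norm one on mean-zero functions. An ordering of operator norms therefore gives no guarantee for the sandwich chain in this model.

### 5.2 Bayesian quantile regression

Kozumi and Kobayashi (2011) give a three-variable Gibbs sampler for quantile regression with asymmetric Laplace errors, under proper normal and inverse gamma priors. Khare and Hobert (2012) prove by a drift argument that one ordering of its updates is geometrically ergodic. Pal, Khare and Hobert (2015) build their sandwich chain on a different ordering. By Lemma 7 and Corollary 2, their DA chain and their sandwich chain $Q_1$ are both geometrically ergodic from almost every starting point. No new drift calculation is needed.
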